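# The Covering Steiner Problem with Hidden Requirements and Random Supplies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covering Steiner problem asks for a cheap tree that collects a required amount for each of $m$ groups. We study it when the requirements are hidden and the amounts supplied by the vertices are random, independent across vertices, with known distributions. The algorithm walks through the graph and is told only which groups are satisfied so far. We give a randomized polynomial-time algorithm whose expected cost is $O(\log^2 m)$ times that of the best adaptive policy that knows the requirements and sees every supply it collects. This matches the best polynomial-time ratio known for the deterministic group Steiner problem. With $\rho\le\log m$ rounds of adaptivity the ratio is $O(\rho m^{1/\rho}\log m)$. If running time is unrestricted, the best possible ratio with this feedback and $\rho$ rounds is $\Theta(\rho m^{1/\rho})$.

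The main step does not involve requirements at all. Before seeing any supply, we sample a tree of cost at most $\Lambda$. Any adaptive policy of expected cost $\ell$ collects more than this tree for only an $O(\ell\log m/\Lambda)$ expected fraction of the groups.

## 1 Introduction

**1.1 Statement of the problem.** We are given a connected undirected graph $G=(V,E)$ on $n$ vertices, with nonnegative edge costs and a root $r$. There are $m$ *groups*. Vertex $v$ has a nonnegative integer *supply* $X_{gv}$ for group $g$. The vectors $X_v=(X_{1v},\dots,X_{mv})$ are random and mutually independent, but the coordinates of one vector may be arbitrarily correlated. Write $X_g(S)=\sum_{v\in S}X_{gv}$, and use the same notation for other vectors indexed by vertices.

Group $g$ has a fixed *requirement* $k_g$, and a set $S$ *satisfies* $g$ if $X_g(S)\ge k_g$. A *policy* starts at $r$ and visits vertices one at a time, moving along shortest paths. It sees $X_v$ when it visits $v$, and it may use what it has seen, and its own coins, to decide how to continue. A group is *closed* once the visited set satisfies it or equals $V$, and is *open* until then. The goal is to close all groups with a walk of least expected length. We denote this least value by $OPT$.

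A policy is *blind* if it knows the graph and the distributions, but is never shown a requirement or a supply. After each visit it learns only which groups are satisfied. A policy works in $\rho$ *rounds* if, at most $\rho$ times, it writes down a list of vertices and visits them in order, using its observations only to decide when to abandon the list.

With known requirements and fixed supplies in $\{0,1\}$, this is the covering Steiner problem of Konjevod and Ravi [17], up to the factor 2 between trees and walks. That problem contains $k$-MST and the group Steiner problem [6]. Their algorithm repeatedly halves the residual requirements, and so pays a factor $\log K$, where $K=\max_g k_g$. Gupta and Srinivasan [11] removed this factor. Building on Hajiaghayi and Yun [12], Belgi and Nutov [2] recently obtained the ratio $O(\log\min\{m,n\}\log m)$ for arbitrary fixed supplies and known requirements. A ratio $O(\log^{2-\epsilon}m)$ is impossible unless NP has randomized quasi-polynomial algorithms (Halperin and Krauthgamer [13]).

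With random supplies and one group we get stochastic $k$-TSP (Ene, Nagarajan and Saket [4]), for which Jiang, Li, Liu and Singla [15] gave a constant ratio. On a star we get the stochastic covering problem of Goemans and Vondrák [9]. The standard treatment of many groups is to cover the submodular function $\sum_g\min\{k_g,X_g(S)\}$. This needs the requirements. Already on a star it loses a factor $\log\sum_g k_g$ [14], or about $(\sum_g k_g)^{1/\rho}$ with $\rho$ rounds [1, 7]. Interactive set cover [10] allows an unknown target, but pays the logarithm of the number of possible targets, which here is at least linear in $m$.

**1.2 Results.** Put $\alpha=O(\log\min\{m,n\})$. Our central result is a randomized polynomial-time blind policy of expected cost $O(\alpha\log m)\cdot OPT$ (Theorem 3.5). Thus the ratio of [2] survives when the supplies are random and unobserved and the requirements are unknown. The result appears to be new under either change alone.

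In $\rho$ rounds we obtain the ratio $O(\alpha\rho m^{1/\rho})$. If running time is unrestricted, or if $G$ is a star centered at $r$, we may take $\alpha=1$. The bound is then optimal among blind policies, up to a constant, for every $\rho\le\log m$. No number of rounds brings it below $\Omega(\log m)$ (Theorem 2.4).

The upper bounds follow from Theorem 3.1. For any budget $\Lambda$ it produces, without seeing any supply, a random tree $S$ of cost at most $\Lambda$. For every policy, with visited set $O$,
$$\frac1m\sum_g\Pr[X_g(O)>X_g(S)]\le O(\alpha)\cdot\frac{\text{expected cost of the policy}}{\Lambda}.$$
The comparison inside the probability is exact. This is why one tree can serve all requirements at once.

Section 4 gives a blind $O(\alpha)$-approximation for the expected weighted sum of closing times. For fixed supplies it also gives a single tree that satisfies most groups for every requirement vector of sufficiently small optimum. Finally, it extends the upper bounds to closed walks in strongly connected digraphs.

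**1.3 Overview and contributions.** To show $X_g(O)\le X_g(S)$ we look for a scale $2^h$ with
$$X_g(O\setminus S)<2^h\le X_g(S\setminus O).$$
This idea, and the use of truncated expectations to find the scale, come from [15] and from Ghuge, Gupta and Nagarajan [8]. The closest earlier statement is Theorem 3.1 of [8], for one group on a star: a fixed set of cost $O(B\epsilon^{-1}\log\epsilon^{-1})$ does as well as any policy of cost $B$ with probability $1-\epsilon$. For fixed supplies, our random tree is an approximately *stable lottery* in the sense of [3, 16], where existence is proved by a minimax argument.

Handling the groups one by one costs a factor $m$. If they share a tree, the right scale for each group depends on what is bought for the others, and that in turn depends on their scales. We do not look for a consistent choice. Instead we generate a long sequence of trees while each group's scale moves up after a productive tree and down after an unproductive one, in the spirit of stochastic approximation [18] and calibrated forecasting [5]. The scales need not converge. The analysis uses the *median* scale of each group. Steps at or below the median show that a competitor has little to gain, and steps near or above it show that a few sampled trees gain a lot.

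We must also keep the competitor from collecting the same vertices as we do. For this we adapt the vertex scores and spanning tree prices of [2, Section 2.2]. The trees themselves come from a subroutine of [2], which we use as a black box and which is the only source of the factor $\alpha$.

## 2 Preliminaries

**2.1 Assumptions.** We use the following conventions.

(1) Edge costs are integers, $n\ge2$ and $X_r=0$. Logarithms are binary, and are at least 1 inside $O(\cdot)$.

(2) Each $X_{gv}$ is given by a finite list of values and rational probabilities. Our algorithms use only these marginals. The integer $X_{\max}\ge1$ bounds all supplies.

(3) For $S\subseteq V$, let $c(S)$ be the least cost of a tree containing $S\cup\{r\}$. All trees contain $r$, and we identify a tree with its vertex set when convenient. A competing policy that visits $O$ is charged only $c(O)$, while we pay for our whole walk. The results therefore also hold if edges are bought rather than traversed.

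(4) A policy may stop at any time. Its *transcript* consists of its coins, the vertices it visited, and their supply vectors. Given the transcript at any stopping time, the unvisited vectors are independent and have their original distributions.

**2.2 Tools.** A *capped function* has the form $F(S)=\sum_{g=1}^m p_g\min\{1,a_g(S)\}$ with rational $p_g,a_{gv}\ge0$.

THEOREM 2.1. *(Belgi and Nutov [2, Theorem 3(ii) and Section 2.1].) Given a capped function $F$ and $B>0$, a deterministic polynomial-time algorithm finds a tree $T$ of cost at most $\alpha B$ such that $F(T)\ge F(O)/2$ whenever $c(O)\le B$. Here $1\le\alpha=O(\log\min\{m,n\})$.*

We call this algorithm *the subroutine*. Exhaustive search gives the same guarantee with $\alpha=1$. On a star centered at $r$, so does Sviridenko's polynomial-time $(1-1/e)$-approximation for monotone submodular maximization under a knapsack constraint [19].

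For $A\subseteq V$, take a minimum spanning tree of $A\cup\{r\}$ under shortest-path distances, rooted at $r$, and let $\mathrm{mst}(A)$ be its cost. The *prices of $A$* form a vector $\pi$. For $v\in A\setminus\{r\}$, $\pi_v$ is the distance from $v$ to its parent, and all other entries are zero. Thus $\pi(V)=\mathrm{mst}(A)$.

LEMMA 2.2. *([2, Lemma 4].) The prices of any set satisfy $\pi(O)\le 2c(O)$ for all $O\subseteq V$.*

*Proof.* Shortcutting a walk around a cheapest tree for $O$ gives a path from $r$ through $O\cap A$ of length at most $2c(O)$. Give each nonroot vertex of this path its predecessor as a new parent. The result is another spanning tree of $A\cup\{r\}$, of cost at most $\mathrm{mst}(A)-\pi(O)+2c(O)$. □

For an integer $i$ define
$$\mu_{gv}(i)=\mathbf E\min\{1,X_{gv}/2^i\}.$$
This is nonincreasing in $i$.

LEMMA 2.3. *Fix $g$, $i$ and $P\subseteq V$. The set $O$ visited by any policy satisfies*
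$$\Pr[X_g(O\setminus P)\ge2^i]\le 2\,\mathbf E\min\Big\{1,\sum_{v\in O\setminus P}\mu_{gv}(i)\Big\}.$$

*Proof.* Call the expectation on the right $\eta$. List $O\setminus P$ in the order of visits, and let $O'$ be the longest prefix whose $\mu$-sum is at most 1. Then $\Pr[O'\ne O\setminus P]\le\eta$. Whether $v\in O'$ is decided before $X_v$ is seen, so
$$\mathbf E\sum_{v\in O'}\min\{1,X_{gv}/2^i\}=\mathbf E\sum_{v\in O'}\mu_{gv}(i)\le\eta.$$
If $X_g(O')\ge2^i$, the sum on the left is at least 1. By Markov's inequality this has probability at most $\eta$. □

**2.3 A lower bound.** Hiding the requirements has a price, even with fixed supplies and unlimited computation.

THEOREM 2.4. *Let $m=2^d$ with $d\ge1$. There are a star with fixed supplies and a family of requirement vectors, each with $OPT=1$, such that every blind policy has expected cost at least $d/2$ for some vector of the family. If the policy works in $\rho\le d$ rounds, its expected cost is at least $\rho m^{1/\rho}/768$ for some vector of the family.*

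*Proof.* The star has center $r$ and $m$ edges of cost 1. Label both the leaves and the groups by $\{0,1\}^d$, and let $\mathrm{lcp}$ denote the length of the longest common prefix. Choose a leaf $u$ uniformly at random, and set
$$X_{gv}=m^{\mathrm{lcp}(g,v)},\qquad k_g=m^{\mathrm{lcp}(g,u)}.$$
Visiting $u$ satisfies all groups.

Suppose the set $Y\neq\emptyset$ of visited leaves omits $u$, and let $\ell=\max_{v\in Y}\mathrm{lcp}(u,v)$. A group with $\mathrm{lcp}(g,u)\le\ell$ is satisfied by a leaf attaining this maximum. Any other group has received at most $(m-1)m^\ell<k_g$. So the feedback so far reveals exactly the first $\ell+1$ bits of $u$, and the other bits remain uniform. The policy begins knowing no bits and ends knowing all $d$.

A visit reveals more than $j$ new bits with probability at most $2^{-j}$, so it reveals at most 2 in expectation. Hence the expected number $\nu$ of visits to leaves is at least $d/2$. The cost is at least the number of such visits.

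Let round $i$ make $N_i$ visits and reveal $b_i$ new bits, and put $\nu_i=\max\{1,\mathbf EN_i\}$. The list is fixed when the round starts. A union bound over its first $\lfloor t\rfloor$ entries gives, for any $t>0$,
$$\Pr[b_i>j]\le\Pr[N_i>t]+t2^{-j}.$$
With $t=\sqrt{\nu_i2^j}$ this is at most $2\sqrt{\nu_i/2^j}$. Summing over $j\ge0$,
$$\mathbf Eb_i\le\lceil\log\nu_i\rceil+\frac{2}{1-2^{-1/2}}\le\log\nu_i+8.$$
Since $\sum_ib_i=d$, the inequality of arithmetic and geometric means gives $\sum_i\nu_i\ge\rho2^{d/\rho-8}$. Also $\sum_i\nu_i\le\nu+\rho\le3\nu$, because $\rho\le d\le2\nu$. Both claimed bounds thus hold on average over $u$, and hence for some $u$. □

## 3 The Iterative Sampling Algorithm

We prove the following theorem in Sections 3.1–3.3, and turn it into a blind policy in Sections 3.4 and 3.5. Let $C=2^{19}$. We have not tried to optimize constants.

THEOREM 3.1. *Given $\Lambda>0$ and a probability vector $p$ on the groups, a randomized polynomial-time algorithm, which sees no supplies, outputs a tree $S$ of cost at most $\Lambda$ with the following property. For every policy, with visited set $O$ and coins independent of those of the algorithm,*
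$$\sum_gp_g\Pr[X_g(O)>X_g(S)]\le C\alpha\,\frac{\mathbf E\,c(O)}{\Lambda}.$$

**3.1 Calibration.** This part is deterministic and buys nothing. Its parameters are a number $\lambda>0$ and an integer $L\ge1$. Put
$$W=\{v:c(\{v\})\le\lambda/n\},\qquad H=\lceil\log(2n^2X_{\max})\rceil+1,\qquad D=\max\{n^2,H\}.$$
We keep a number $z_g$ for each group and a score $x_v$ for each vertex, all initially zero. Step $t=1,2,\dots$ has four parts.

**(a)** Let $A=\{v:x_v>0\}$. While $\mathrm{mst}(A)>\lambda$, compute the prices $\pi$ of $A$, subtract $\pi/\pi(V)$ from $x$, and recompute $A$. Call each subtraction a *discount*. Let $A_t$ be the final set.

**(b)** Let $Z_t$ consist of the vertices lying in at least $D$ of the sets $U_1,\dots,U_{t-1}$ defined below. Put $P_t=W\cup A_t\cup Z_t$. The *level* of group $g$ is $i_{gt}=\max\{0,\lfloor z_g\rfloor\}$. Set $a^t_{gv}=\mu_{gv}(i_{gt})$ for $v\notin P_t$ and $a^t_{gv}=0$ for $v\in P_t$. Define
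$$F_t(S)=\sum_gp_g\min\{1,a^t_g(S)\}.$$

**(c)** For each $\gamma\in\{1,\frac12,\dots,2^{-\lceil\log n\rceil}\}$, run the subroutine on $F_t$ with budget $\gamma\lambda$. Among the resulting pairs $(T,\gamma)$, let $(T_t,\gamma_t)$ maximize $F_t(T)/\gamma$. Put $U_t=T_t\setminus P_t$ and
$$y^t_{gv}=\frac{a^t_{gv}}{\max\{1,a^t_g(U_t)\}}\ \text{ for }v\in U_t,\qquad y^t_{gv}=0\ \text{ otherwise}.$$
Thus $y^t_g(V)\le1$ and $\sum_gp_gy^t_g(V)=F_t(T_t)$.

**(d)** Add $y^t_g(V)-\gamma_t$ to each $z_g$. Add $\sum_gp_gy^t_{gv}$ to each $x_v$.

We stop after the first step $Q$ for which $\Gamma=\sum_{t\le Q}\gamma_t$ is at least $8LD$. Since $1/(2n)\le\gamma_t\le1$, we have
$$8LD\le\Gamma\le9LD,\qquad \Gamma\le Q\le2n\Gamma.$$
No vertex lies in more than $D$ of the sets $U_t$. Let $Z$ be the set of those lying in exactly $D$, so that $Z_t\subseteq Z$ for all $t$.

LEMMA 3.2. *Calibration takes time polynomial in $L$ and the input size, and has the following properties.*

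**(1)** *For every group $g$ and integer $h\ge1$,*
$$\sum_{t:\,i_{gt}\ge h-2}y^t_g(V)\ \ge\sum_{t:\,i_{gt}\ge h}\gamma_t.$$

**(2)** *For every $O\subseteq V$, $\ \sum_t\gamma_tF_t(O)\le8\Gamma c(O)/\lambda$.*

**(3)** *For every $O\subseteq V$, $\ \sum_t\sum_gp_gy^t_g(O)\le7\Gamma c(O)/\lambda$.*

**(4)** *$\mathrm{mst}(Z)\le18L\alpha\lambda$.*

*Proof.* A score decreases only when it is positive and increases only when it is not, and each change is at most 1. So all scores stay in $[-1,1]$. Each discount lowers $x(V)$ by exactly 1, so every loop in (a) ends.

If $z_g\ge H-1$ at step $t$, then $y^t_g(V)\le nX_{\max}/2^{H-1}\le1/(2n)\le\gamma_t$, and $z_g$ does not rise. Otherwise it rises by at most 1. Hence $z_g\le H\le\Gamma$ throughout. Its final value is $\sum_ty^t_g(V)-\Gamma$. Averaging over the groups gives
$$\sum_tF_t(T_t)\le2\Gamma.\tag{3.1}$$
The left side is the total amount ever added to the scores. So there are at most $2\Gamma+n\le3\Gamma$ discounts. Each $x_v$ and $z_g$ is therefore a sum of polynomially many rationals of polynomial length, which proves the time bound.

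For **(1)**, follow $\psi=\max\{0,z_g-h+1\}$, which starts at zero. Each step changes $z_g$ by at most 1. If $i_{gt}\ge h$, then $z_g\ge h$ before the step, and $\psi$ changes by exactly $y^t_g(V)-\gamma_t$. If $i_{gt}<h-2$, then $z_g<h-2$ before the step, and $\psi$ is zero before and after it. In any other step $\psi$ rises by at most $y^t_g(V)$. The changes have a nonnegative sum, which gives (1).

If $c(O)\le\lambda/n$, then $O\subseteq W$, and the left sides of (2) and (3) vanish. So assume $c(O)>\lambda/n$.

If $c(O)>\lambda$, then **(2)** follows from $F_t\le1$. Otherwise one of the values $\gamma$ tried in (c) has $c(O)\le\gamma\lambda\le2c(O)$. By Theorem 2.1 and the choice of $T_t$,
$$\gamma_tF_t(O)\le2\gamma F_t(T_t)\le\frac{4c(O)}\lambda F_t(T_t).$$
Now sum over $t$ and use (3.1).

The left side of **(3)** is the total amount added to $x(O)$. By Lemma 2.2, each discount lowers $x(O)$ by at most $2c(O)/\lambda$. At the end $x(O)\le n$. So the total is at most $n+6\Gamma c(O)/\lambda$, and $n\le n^2c(O)/\lambda\le\Gamma c(O)/\lambda$.

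For **(4)**, let $\pi$ be the prices of $Z$. By Lemma 2.2,
$$D\cdot\mathrm{mst}(Z)=\sum_t\pi(U_t)\le\sum_t2\alpha\gamma_t\lambda\le18LD\alpha\lambda.\qquad\square$$

**3.2 Basic sampling step.** After calibration we make the following draws, all independently.

- Draw steps $s_1,\dots,s_L$, choosing step $t$ with probability $\gamma_t/\Gamma$.
- Draw steps $t_1,\dots,t_N$ uniformly from $\{1,\dots,Q\}$, where $N=\lceil32LQ/\Gamma\rceil$.

The set $S(\lambda,L)$ consists of $W$, $Z$ and $A_{s_1},\dots,A_{s_L}$. If $\sum_j\gamma_{t_j}\le58L$, it also includes the trees $T_{t_1},\dots,T_{t_N}$. Using shortest paths for $W$ and spanning trees for the other sets, we connect it to $r$ at cost at most
$$\lambda+18L\alpha\lambda+L\lambda+58L\alpha\lambda\le80L\alpha\lambda.\tag{3.2}$$

A competitor can win for two reasons. It may gain an advantage that it has to pay for, or we may be unlucky. The next lemma separates them.

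LEMMA 3.3. *Let $S=S(\lambda,L)$, and consider a policy with transcript $\tau$ and visited set $O$. There are events $\mathrm{Bad}_g$, determined by $\tau$ and the draws, such that*
$$\sum_gp_g\Pr[\mathrm{Bad}_g]\le60\,\mathbf E\,c(O)/\lambda,\tag{3.3}$$
*and, for every $g$ and $\tau$,*
$$\Pr[X_g(O)>X_g(S)\text{ and not }\mathrm{Bad}_g\mid\tau]\le58e^{-L/2}.\tag{3.4}$$

*Proof.* For a group $g$, let $h\ge0$ be a weighted median of its levels, that is, an integer with
$$\sum_{t:\,i_{gt}\le h}\gamma_t\ge\Gamma/2\qquad\text{and}\qquad\sum_{t:\,i_{gt}\ge h}\gamma_t\ge\Gamma/2.$$
Let $s$ be the first of $s_1,\dots,s_L$ at which $g$ has level at most $h$. It fails to exist with probability at most $2^{-L}$. Moreover, $\Pr[s=t]\le2\gamma_t/\Gamma$ for every $t$. Define $\mathrm{Bad}_g$ as the union of two events:

(i) $s$ exists and $X_g(O\setminus P_s)\ge2^{i_{gs}}$;

(ii) $\sum_ty^t_g(O)>\Gamma/4$.

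The draws are independent of the policy and the supplies. By Lemma 2.3 and Property (2), the $p$-weighted probability of (i) is at most
$$\sum_gp_g\sum_t\frac{2\gamma_t}\Gamma\cdot2\,\mathbf E\min\{1,a^t_g(O)\}=\frac4\Gamma\,\mathbf E\sum_t\gamma_tF_t(O)\le\frac{32\,\mathbf E\,c(O)}\lambda.$$
By Markov's inequality and Property (3), that of (ii) is at most $28\,\mathbf E\,c(O)/\lambda$. This proves (3.3).

For (3.4), fix $g$ and $\tau$. This fixes $O$, and we may assume that (ii) fails. If $s$ exists and (i) fails, then $P_s\subseteq S$ gives
$$X_g(O\setminus S)<2^h.\tag{3.5}$$
If $h=0$, this means $X_g(O\setminus S)=0$, and (3.4) follows. So let $h\ge1$. We show that $X_g(S\setminus O)\ge2^h$ unless one of three unlikely events occurs.

*The trees are omitted.* The independent variables $\gamma_{t_j}$ lie in $[0,1]$, and their sum has mean $N\Gamma/Q\le33L$. From $e^u\le1+(e-1)u$ on $[0,1]$ we get $\mathbf E\exp(\sum_j\gamma_{t_j})\le e^{57L}$. So the trees are omitted with probability at most $e^{-L}$.

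*The trees have little expected supply outside $O$.* Put $b_v=\mu_{gv}(h-2)$ and $I=\{t:i_{gt}\ge h-2\}$. For $t\in I$ we have $y^t_{gv}\le b_v$. Property (1), the choice of $h$ and the failure of (ii) give
$$\sum_{t\in I}y^t_g(V\setminus O)\ge\Gamma/4.$$
Let $R_j=(U_{t_1}\cup\dots\cup U_{t_j})\setminus O$, with $R_0=\emptyset$. We claim that $\Pr[b(R_N)<L]\le e^{-L}$.

Define $\xi_j\in[0,1]$ as follows. If $b(R_{j-1})\ge L$, set $\xi_j=1$. Otherwise set
$$\xi_j=y^{t_j}_g\big(V\setminus(O\cup R_{j-1})\big)\ \text{ if }t_j\in I,\qquad \xi_j=0\ \text{ if }t_j\notin I.$$
Each vertex lies in at most $D$ sets $U_t$. So when $b(R_{j-1})<L$,
$$\sum_{t\in I}y^t_g(R_{j-1})\le D\,b(R_{j-1})\le DL\le\Gamma/8.$$
In either case, therefore, $\mathbf E[\xi_j\mid t_1,\dots,t_{j-1}]\ge\Gamma/(8Q)$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbf E\exp\Big(-\sum_j\xi_j\Big)\le\exp\Big(-\frac{N\Gamma}{16Q}\Big)\le e^{-2L}.$$
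If $b(R_N)<L$, then $\xi_j\le b(R_j\setminus R_{j-1})$ for all $j$, so $\sum_j\xi_j<L$. Markov's inequality proves the claim.

*The actual supply falls short.* Condition also on the draws, and suppose $b(R_N)\ge L$. The policy has not visited $R_N$. So the variables $\min\{1,X_{gv}/2^{h-2}\}$, $v\in R_N$, are still independent, with means $b_v$. If $X_g(R_N)<2^h$, their sum is less than 4. By the same exponential bound, this has probability at most $e^{4-L/2}$.

If none of the three events occurs, then $X_g(S\setminus O)\ge X_g(R_N)\ge2^h$. Together with (3.5), this gives $X_g(O)\le X_g(S)$. The left side of (3.4) is thus at most $2^{-L}+2e^{-L}+e^{4-L/2}\le58e^{-L/2}$. □

**3.3 Amplification.** The bound (3.4) does not shrink with the cost of the competitor. We remove this term by combining basic steps in which $\lambda$ decreases geometrically while $L$ grows linearly.

*Proof.* (of Theorem 3.1.) Let $\lambda_0=\Lambda/(3840\alpha)$ and $J=\lceil\log n\rceil$. Independently for $j=0,\dots,J$, sample
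$$S_j=S\big(\lambda_0/2^j,\ 12(j+1)\big).$$
Let $S$ be a spanning tree of the union of the subgraphs connecting these sets to $r$. By (3.2), its cost is at most $960\alpha\lambda_0\sum_{j\ge0}(j+1)2^{-j}=\Lambda$.

Let $\mathrm{Bad}_{g,j}$ be the event of Lemma 3.3 for $S_j$. Let $\mathrm{Bad}_{g,J+1}$ be the event $c(O)>\lambda_0/n$. By (3.3), and by Markov's inequality for $j=J+1$,
$$\sum_gp_g\Pr[\mathrm{Bad}_{g,j}]\le60\cdot2^j\,\mathbf E\,c(O)/\lambda_0\qquad(0\le j\le J+1).$$

Suppose $X_g(O)>X_g(S)$. Then $O\not\subseteq S_0$, and $S_0$ contains every vertex within distance $\lambda_0/n$ of $r$. So $\mathrm{Bad}_{g,J+1}$ holds. Let $j$ be the least index for which $\mathrm{Bad}_{g,j}$ holds. If $j\ge1$, the event in (3.4) occurs for $S_{j-1}$. Given $\tau$, that event has probability at most $58e^{-6j}\le4^{-j}$. It is also conditionally independent of $\mathrm{Bad}_{g,j}$, which given $\tau$ depends only on the draws for $S_j$ (or on nothing, if $j=J+1$). Hence
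$$\sum_gp_g\Pr[X_g(O)>X_g(S)]\le\sum_{j=0}^{J+1}4^{-j}\sum_gp_g\Pr[\mathrm{Bad}_{g,j}]\le\frac{120\,\mathbf E\,c(O)}{\lambda_0}.$$
Finally, $120\cdot3840\le C$. □

**3.4 Iteration.** Our policy is a sequence of *phases*. A phase has a probability vector $p$, a bound $B>0$ and a tolerance $\delta\in(0,1]$. Put $\Lambda=C\alpha B/\delta$, and let $Y$ be the set visited so far.

If $\mathrm{mst}(V)\le\Lambda$, the phase visits all vertices. Otherwise it applies Theorem 3.1, with the supplies on $Y$ replaced by zero, and visits the vertices of the resulting tree $S$. In both cases it returns to $r$ after walking at most $2\Lambda$. A phase uses neither the requirements nor the values of any supplies.

Fix the requirements and a competing policy that closes all groups, run on the same supplies with its own coins. Let $O_g$ be the set it has visited when $g$ closes, and put $\ell_g=c(O_g)$.

LEMMA 3.4. *Condition on our earlier coins and on the supplies on $Y$. The expected $p$-weight of the groups that have $\ell_g<B$ and are open after our phase is at most $\delta$.*

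*Proof.* We may assume $c(V)=\mathrm{mst}(V)>\Lambda\ge B$, since otherwise all groups close. Halt the competitor just before the first visit that would raise the cost $c$ of its visited set to $B$ or more. Call the resulting set $O'$, so $c(O')<B$. If $\ell_g<B$, then $O_g\subseteq O'\ne V$, so $O'$ satisfies $g$.

Under the conditioning, the vectors outside $Y$ are independent and have their original distributions. The halted competitor is a policy for the modified instance, with the values on $Y$ built in as constants. By Theorem 3.1, the groups with $X_g(O'\setminus Y)>X_g(S\setminus Y)$ have expected weight at most $\delta$. Any other group with $\ell_g<B$ has
$$X_g(Y\cup S)\ge X_g(Y)+X_g(O'\setminus Y)\ge X_g(O')\ge k_g.\qquad\square$$

We arrange phases in rounds, as in [7]. Let $q=\lceil m^{1/\rho}\rceil$. At the start of a round, let $\mathcal G$ be the set of open groups, and let $p$ be uniform on $\mathcal G$.

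- Phase 0 visits the vertices at distance zero from $r$.
- Phase $j\ge1$ uses $p$, $B=2^j$ and $\delta=1/(4q)$.
- The round ends after the first phase that leaves fewer than $|\mathcal G|/q$ groups open.

The tree of a phase depends only on $p$, the vertices visited earlier, and fresh coins. So the whole list for a round can be written down when the round starts. The number of phases is polynomial, since $\Lambda$ doubles until it reaches $\mathrm{mst}(V)$. After $\rho$ rounds fewer than $m/q^\rho\le1$ groups are open, so none is.

**3.5 Cost.** We use the doubling argument familiar from latency problems (see [14]). Let the competitor be optimal and put $\ell=\max_g\ell_g$. Then $\ell$ is an integer and $\mathbf E\ell\le OPT$.

Fix a round. Let $u_j$ be the probability that it is started and has not ended after phase $j$. If $\ell=0$, phase 0 closes every group, so $u_0\le\Pr[\ell\ge1]$. For $j\ge1$, condition on any history that reaches phase $j$. By Lemma 3.4 and Markov's inequality, the probability that $\ell<2^j$ and the round does not end is at most $q\delta=1/4$. Hence
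$$u_j\le u_{j-1}/4+\Pr[\ell\ge2^j].\tag{3.6}$$
Only finitely many $u_j$ are nonzero. Multiplying by $2^j$ and summing gives
$$\sum_{j\ge0}2^ju_j\le2\sum_{j\ge0}2^j\Pr[\ell\ge2^j]\le4\,\mathbf E\ell.\tag{3.7}$$
Phase $j\ge1$ is performed with probability $u_{j-1}$ and has length at most $8C\alpha q2^j$. So the expected length of a round is at most $64C\alpha q\cdot OPT$. Since $q\le2m^{1/\rho}$, we have proved the following.

THEOREM 3.5. *Suppose the supply vectors are independent across vertices and have known marginals. For every integer $\rho\ge1$ there is a randomized polynomial-time blind policy that works in $\rho$ rounds, always closes all groups, and has expected cost*
$$O(\alpha\rho m^{1/\rho})\cdot OPT$$
*for every fixed requirement vector. Here $\alpha=O(\log\min\{m,n\})$, and $OPT$ refers to adaptive policies that know the requirements and see the supplies they collect. With $\rho=\lceil\log2m\rceil$ the ratio is $O(\log\min\{m,n\}\log m)$. On stars centered at $r$, or with unrestricted running time, the bound holds with $\alpha=1$.*

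## 4 Extensions

**4.1 Latency.** Give the groups positive weights $w_g$. The *latency* of a group is the distance walked before it closes. For fixed supplies and known requirements, Im, Nagarajan and van der Zwaan [14] approximate the total latency within $O(\log^2n)$ for supplies in $\{0,1\}$. Belgi and Nutov [2] obtain $O(\log\min\{m,n\})$. The latter ratio also holds in our model.

THEOREM 4.1. *Under the assumptions of Theorem 3.5, a randomized polynomial-time blind policy has expected total weighted latency $O(\alpha)$ times that of the best adaptive policy, for every fixed requirement vector.*

*Proof.* Perform phase 0 as before. In phase $j\ge1$ use $B=2^j$ and $\delta=1/4$, and take $p$ proportional to $w$ on the groups that are currently open. Let $u_j$ be the expected weight of the groups open after phase $j$.

Let the competitor be optimal for this objective. Its latency for $g$ is at least $\ell_g$. We have $u_0\le\sum_gw_g\Pr[\ell_g\ge1]$, and Lemma 3.4 gives
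$$u_j\le u_{j-1}/4+\sum_gw_g\Pr[\ell_g\ge2^j].$$
As in (3.7), $\sum_j2^ju_j\le4\sum_gw_g\mathbf E\ell_g$. Our expected weighted latency is at most
$$\sum_{j\ge1}8C\alpha2^ju_{j-1}\le64C\alpha\sum_gw_g\mathbf E\ell_g.\qquad\square$$

**4.2 One tree for all requirements.** For fixed supplies, the random tree of Theorem 3.1 can be replaced by one tree that works against all competitors simultaneously. We use the iterated rounding by which Jiang, Munagala and Wang [16] prove that approximately stable committees exist.

THEOREM 4.2. *Suppose the supplies are fixed. Given $\Lambda>0$, a randomized polynomial-time algorithm finds a tree $S$ of cost at most $\Lambda$ such that, with probability at least $1/2$, all sets $O\subseteq V$ satisfy*
$$|\{g:X_g(O)>X_g(S)\}|\le32C\alpha m\,c(O)/\Lambda.$$
*In that event, for every requirement vector that can be met at cost $B$, the tree $S$ satisfies all but an $O(\alpha B/\Lambda)$ fraction of the groups.*

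*Proof.* We work in stages $j=0,1,\dots$ until no group remains. Let $\mathcal G_j$ be the set of remaining groups, initially all of them. Let $\mathcal D$ be the distribution of Theorem 3.1 for budget $\Lambda/2^{j+1}$ and $p$ uniform on $\mathcal G_j$.

Call a tree $T$ *fair to $g$* if $\Pr_{T'\sim\mathcal D}[X_g(T')\le X_g(T)]\ge1/8$. A sample from $\mathcal D$ is unfair to $g$ with probability at most $1/8$. Draw $N=32\lceil\ln3m\rceil$ samples, and let each $g\in\mathcal G_j$ *approve* the $3N/4$ with the largest $X_g$. By Hoeffding's inequality, except with probability $e^{-N/32}\le1/(3m)$, at most $N/4$ samples are unfair to $g$. In that case all samples approved by $g$ are fair to it.

Some sample $S_j$ is approved by at least three quarters of $\mathcal G_j$. Buy it and remove the groups that approve it. Thus $|\mathcal G_j|\le m/4^j$. There are at most $4m/3$ pairs of a stage and a remaining group, so with probability at least $1/2$ all approvals are fair. Let $S$ be a spanning tree of the union of the $S_j$.

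Now take any $O$. A group removed in stage $j$ with $X_g(O)>X_g(S)$ has $\Pr_{T'\sim\mathcal D}[X_g(O)>X_g(T')]\ge1/8$. By Theorem 3.1, the number of such groups is at most
$$8|\mathcal G_j|\cdot\frac{C\alpha2^{j+1}c(O)}\Lambda\le\frac{16C\alpha m\,c(O)}{2^j\Lambda}.$$
Summing over $j$ completes the proof. □

**4.3 Directed graphs.** Let $G$ be a strongly connected digraph, and let $c(S)$ be the length of a shortest closed walk through $S\cup\{r\}$. Belgi and Nutov prove Theorem 2.1 in this setting too, with closed walks in place of trees. Their Lemma 4 computes, for any $A$, nonnegative prices $\pi$ supported on $A\setminus\{r\}$ with $\pi(O)\le2c(O)$ for all $O$. It also computes a closed walk through $A\cup\{r\}$ of length $O(\pi(V))$, all in polynomial time.

THEOREM 4.3. *With closed walks through $r$ in place of trees, and with a larger constant $C$, Theorems 3.1, 3.5, 4.1 and 4.2 hold in strongly connected digraphs with $\alpha=O(\log\min\{m,n\})$.*

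*Proof.* Read $\mathrm{mst}(A)$ as the total price of $A$, and concatenate walks wherever we took a union of trees. Lemmas 3.2 and 3.3 are unchanged. The bound (3.2) grows by a constant factor, which we absorb in $\lambda_0$ and $C$. A phase now visits all vertices if the total price of $V$ is at most $2\Lambda$, at cost $O(\Lambda)$. Otherwise $c(V)>\Lambda$, which is what Lemma 3.4 needs. The remaining arguments use only that $c$ is monotone and subadditive.

For Theorem 4.1 in this setting, a competitor's latency for $g$ is understood to include its trip back to $r$, so that it is at least $\ell_g$. This is a restriction: we make no claim for directed latency measured without the return trip. □

## References

[1] A. Agarwal, S. Assadi, and S. Khanna. Stochastic submodular cover with limited adaptivity. In *Proceedings of SODA*, 2019.

[2] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

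[3] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.

[4] A. Ene, V. Nagarajan, and R. Saket. Approximation algorithms for stochastic $k$-TSP. In *Proceedings of FSTTCS*, 2017.

[5] D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85:379–390, 1998.

[6] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. In *Proceedings of SODA*, pages 253–259, 1998.

[7] R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. In *Proceedings of ICML*, 2021.

[8] R. Ghuge, A. Gupta, and V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687, 2021.

[9] M. Goemans and J. Vondrák. Stochastic covering and adaptivity. In *Proceedings of LATIN*, 2006.

[10] A. Guillory and J. Bilmes. Interactive submodular set cover. In *Proceedings of ICML*, 2010.

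[11] A. Gupta and A. Srinivasan. An improved approximation ratio for the covering Steiner problem. *Theory of Computing*, 2:53–64, 2006.

[12] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[13] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of STOC*, 2003.

[14] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. In *Proceedings of ICALP*, 2012. arXiv:1110.2207.

[15] H. Jiang, J. Li, D. Liu, and S. Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. In *Proceedings of ITCS*, 2020.

[16] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *Proceedings of STOC*, 2020.

[17] G. Konjevod and R. Ravi. An approximation algorithm for the covering Steiner problem. In *Proceedings of SODA*, 2000.

[18] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

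[19] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32:41–43, 2004.
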